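# Uniqueness of the Log-Hilbert-Schmidt product of positive definite operators on Hilbert spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

The Log-Hilbert-Schmidt metric rests on the product $A\odot B=\exp(\log A+\log B)$, which makes the positive definite unitized Hilbert-Schmidt operators an abelian group. We ask whether another product could play this role. In infinite dimensions none can: $\odot$ is the only commutative and associative operation that agrees with the operator product on commuting pairs. No continuity, measurability or invariance is assumed. The statement fails in every finite dimension $n\ge2$, and for real $n\geq4$ we determine all the orthogonally invariant alternatives. The main step is a Gleason-type theorem for operator ideals: a map from the self-adjoint Hilbert-Schmidt operators into any abelian group is additive as soon as it is additive on commuting pairs. Characterizations of the Log-Hilbert-Schmidt mean and metric follow.

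## 1 Introduction and motivation

The product of two positive definite operators is positive definite exactly when they commute. The Log-Euclidean framework [2] extends this partial product to all pairs of matrices by the formula $A\odot B=\exp(\log A+\log B)$. Minh, San Biagio and Murino [8] carried the construction to the set $\Sigma(\mathcal H)$ of positive definite unitized Hilbert-Schmidt operators. Their metric, inner product and kernels are all built on the resulting abelian group.

For commuting operators the answer $AB$ is prescribed. For all other pairs the formula looks like one convenient choice among many. *Is there any other abelian group law on $\Sigma(\mathcal H)$ that extends the product of commuting operators?*

**Our contributions:** We show that there is none when $\dim(\mathcal H)=\infty$, and that there are $2^{\mathfrak c}$ when $2\le\dim(\mathcal H)<\infty$, where $\mathfrak c$ is the cardinality of the continuum. The contrast between finite and infinite dimensions stressed in [8] is thus already present in the algebra. Uniqueness comes from an additivity theorem for ideals of compact operators, which covers the Schatten classes with $1<p<\infty$. We deduce that one functional equation characterizes the Log-Hilbert-Schmidt (Log-HS) mean. We also classify the invariant group laws on real matrices of size $n\geq4$.

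**Related work:** The closest results are Gleason's theorem [5] and its extension by Bunce and Wright [3]. They imply that a *bounded* function on a von Neumann algebra without type $\mathrm I_2$ summand is linear on the self-adjoint part if it is linear on commuting self-adjoint elements. For measures on the projections of an infinite-dimensional Hilbert space, complete additivity can replace boundedness [4]. Finitely additive group-valued measures are studied in [7]. Molnár [9] characterizes the Log-Euclidean mean by axioms that involve the chaotic order. Our hypotheses involve no bound, limit or order. Moreover, the projections in our ideals all have finite rank, and for finite-rank operators our theorem is false, so it cannot be obtained from their study alone.

The proof adapts three known ideas: the Eilenberg swindle, orthogonalization by auxiliary vectors as in the theory of orthogonally additive functions [6], and the dyadic decompositions that Pietsch used to describe traces [10].

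**Organization:** Section 2 fixes notation and Section 3 states the additivity theorem. Section 4 answers the question above, first in infinite and then in finite dimensions. All proofs are in the Supplementary Material, which follows the references.

## 2 Background

Let $\mathcal H$ be a separable real or complex Hilbert space and $\mathcal L$ its algebra of bounded operators. In the real case, "unitary" means orthogonal.

**The Log-HS structure:** As in [8], let
$$\mathcal H_{\mathbb R}=\{X+\gamma I: X=X^*\in\mathrm{HS}(\mathcal H),\ \gamma\in\mathbb R\},$$
and let $\Sigma(\mathcal H)$ be the set of its positive invertible elements. The map $\log:\Sigma(\mathcal H)\to\mathcal H_{\mathbb R}$ is a bijection. When $\dim(\mathcal H)=\infty$, one sets $\|X+\gamma I\|_{\rm eHS}^2=\|X\|_{\rm HS}^2+\gamma^2$ and
$$d_{\rm logHS}(A,B)=\|\log A-\log B\|_{\rm eHS}.$$

**Definition 1.** *An* **extended product** *is a binary operation $*$ on $\Sigma(\mathcal H)$ such that $A*B=AB$ whenever $AB=BA$. It is* **invariant** *if $(uAu^*)*(uBu^*)=u(A*B)u^*$ for all unitaries $u$.*

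An associative extended product is a group law, with identity $I$ and the usual inverses.

**Operator ideals:** Let $\dim(\mathcal H)=\infty$. We call a family of isometries *orthogonal* if their ranges are mutually orthogonal. Fix an orthogonal family $s_0,s_1,\dots$ with $\sum_k s_ks_k^*=I$. We consider two-sided ideals $\mathcal J\subset\mathcal L$ of compact operators such that
$$T\in\mathcal J\ \Longrightarrow\ \sum_{k\ge0}\frac1{k+1}\,s_kTs_k^*\in\mathcal J.\tag{1}$$
By the ideal property, $\sum_kc_kt_kTt_k^*$ then lies in $\mathcal J$ for every orthogonal family $(t_k)$ and all scalars $c_k=O(1/k)$. Condition (1) holds for $\mathrm{HS}(\mathcal H)$, for every Schatten class with $1<p<\infty$, and for the compact operators. We write $\mathcal J_{sa}$ for the self-adjoint part of $\mathcal J$.

## 3 Maps that are additive on commuting pairs

**Theorem 1.** *Assume that $\dim(\mathcal H)=\infty$ and that $\mathcal J$ satisfies (1). Let $G$ be an abelian group and $F:\mathcal J_{sa}\to G$ a map. If*
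$$F(X+Y)=F(X)+F(Y)$$
*whenever $XY=YX$, then this identity holds for all $X,Y\in\mathcal J_{sa}$.*

For continuous real-valued $F$, the conclusion follows from Gleason's theorem by approximation with finite-rank operators. The content of Theorem 1 is that no regularity is needed.

**Remark 1.** Some condition on $\mathcal J$ is necessary. Let $\varphi:\mathbb R\to\mathbb R$ be additive and not linear. On finite-rank operators, the functional calculus $X\mapsto\varphi(X)$ is additive on commuting pairs but is not additive (see the proof of Theorem 3). By Theorem 1, it has no extension to Hilbert-Schmidt operators that is additive on commuting pairs, even if the target group is enlarged.

## 4 Uniqueness of the Log-Hilbert-Schmidt structure

### 4.1 The infinite-dimensional setting

**Theorem 2.** *Assume that $\dim(\mathcal H)=\infty$. Then $\odot$ is the only commutative and associative extended product on $\Sigma(\mathcal H)$.*

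*More generally, let $\Phi$ map $\Sigma(\mathcal H)$ into an abelian group, with $\Phi(AB)=\Phi(A)+\Phi(B)$ for commuting $A,B$. Then $\Phi(A\odot B)=\Phi(A)+\Phi(B)$ for all $A,B$.*

**Remark 2.** Neither axiom can be dropped. For orthonormal vectors $\xi,\eta$, let $\omega(X,Y)=\mathrm{Re}\langle(XY-YX)\xi,\eta\rangle$. This is a nonzero alternating bilinear form that vanishes on commuting pairs. In logarithmic coordinates, $X+Y+\omega(X,Y)I$ is an associative extended product and $X+Y+\omega(X,Y)^2I$ is a commutative one. Both differ from $\odot$.

**The Log-HS mean:** One may ask that averaging four operators in pairs give the same result for different pairings. This is Aczél's bisymmetry equation [1], and it determines the mean.

**Corollary 1.** *Assume that $\dim(\mathcal H)=\infty$. Let $M$ be a binary operation on $\Sigma(\mathcal H)$ with $M(A,B)=(AB)^{1/2}$ for commuting $A,B$. If*
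$$M(M(A,B),M(C,D))=M(M(A,C),M(B,D))\tag{2}$$
*for all $A,B,C,D$, then $M(A,B)=\exp\big(\tfrac12\log A+\tfrac12\log B\big)$.*

**The Log-HS metric:** Commutativity can be exchanged for the existence of a compatible metric.

**Corollary 2.** *Assume that $\dim(\mathcal H)=\infty$. Let $*$ be an associative extended product. Let $d$ be a metric that is left-invariant for $*$ and satisfies $d(I,A^k)=k\,d(I,A)$ for all $A$ and all $k\in\mathbb N$. Then $*=\odot$. If $d(I,A)=\|\log A\|_{\rm eHS}$ for all $A$, then also $d=d_{\rm logHS}$.*

### 4.2 The finite-dimensional setting

For an additive bijection $\varphi:\mathbb R\to\mathbb R$, applied to matrices by functional calculus, define
$$A\odot_\varphi B=\exp\big[\varphi^{-1}\big(\varphi(\log A)+\varphi(\log B)\big)\big].$$

**Theorem 3.** *Assume that $2\le\dim(\mathcal H)<\infty$. Each $\odot_\varphi$ is a commutative, associative and invariant extended product. One has $\odot_\varphi=\odot_\psi$ if and only if $\varphi$ is a constant multiple of $\psi$. In particular, there are $2^{\mathfrak c}$ such products.*

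**Theorem 4.** *Assume that $\mathcal H=\mathbb R^n$ with $n\ge4$. Every commutative, associative and invariant extended product is of the form $\odot_\varphi$.*

A nonlinear additive $\varphi$ is unbounded near $0$, so this construction breaks down on Hilbert-Schmidt operators. Theorem 2 shows that nothing takes its place.

## Conclusion and future work

In infinite dimensions, the group underlying the Log-HS metric is forced by the products of commuting operators. Two questions are not settled here. The trace class fails (1), and our proof does not cover it. The classification in Theorem 4 leaves out complex matrices and the real dimensions $2$ and $3$.

# Supplementary Material

## A An auxiliary lemma on frame functions

A *frame function* is a function on the unit sphere whose sum over an orthonormal basis does not depend on the basis. We need the following substitute for Gleason's theorem, because no boundedness is available.

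**Lemma 1.** *Let $f$ be a frame function on $\mathbb R^n$, $n\geq4$, with values in a $\mathbb Q$-vector space. There is an additive map $L$ on the symmetric matrices such that $f(x)-f(y)=L(xx^T-yy^T)$ for all unit vectors $x,y$.*

**Proof.** *The case $n=4$.* Subtract a constant so that the frame sums vanish. Since $f$ is even, the unit quaternions identify it with a function on $SO(3)$, which we extend linearly to $\mathbb Q[SO(3)]$. Let $r_u$ be the half-turn about the unit vector $u\in\mathbb R^3$. For unit quaternions $p,q$, the vectors $pq,piq,pjq,pkq$ are orthonormal. Hence $f$ factors through the quotient $\mathcal A$ of $\mathbb Q[SO(3)]$ by the two-sided ideal generated by $1+r_{e_1}+r_{e_2}+r_{e_3}$.

In $\mathcal A$, the idempotents $\pi_u=(1+r_u)/2$ sum to $1$ over every orthonormal basis, and $\pi_v\pi_u=0$ for $v\perp u$. Thus $r_v\pi_u=-\pi_u$ for $v\perp u$. A rotation $g$ fixing $u$ is a product of two such half-turns, so $g\pi_u=\pi_u$. We may therefore define $E_{u,v}=g\pi_v=\pi_ug$, using any rotation with $gv=u$. For every rotation $g$,
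$$gE_{u,v}=E_{gu,v},\qquad E_{u,v}g^{-1}=E_{u,gv},\qquad E_{u,v}E_{v,u}=\pi_u.$$

Fix a unit vector $e$. The product $E_{e,u}E_{v,e}$ is unchanged when $u$ and $v$ are rotated together. It therefore equals $c(\langle u,v\rangle)$ for a function $c:[-1,1]\to\mathcal A$, with $c(0)=0$. Inserting $1=\sum_iE_{e_i,e}E_{e,e_i}$ gives
$$c(\langle u,v\rangle)=\sum_ic(u_i)c(v_i).$$
The choice $u=(s,\sqrt{1-s^2},0)$, $v=(t,0,\sqrt{1-t^2})$ gives $c(st)=c(s)c(t)$. For $0<\rho=|s|+|t|\le1$, the choice
$$u=\big(\sqrt{|s|/\rho},\sqrt{|t|/\rho},0\big),\qquad v=\big(\operatorname{sgn}(s)\sqrt{|s|\rho},\ \operatorname{sgn}(t)\sqrt{|t|\rho},\ \sqrt{1-\rho^2}\big)$$
then gives $c(s+t)=c(s)+c(t)$. So $c$ extends to an additive map on $\mathbb R$. In $\mathcal A$, every rotation satisfies
$$g=\sum_{i,j}\pi_{e_i}g\pi_{e_j}=\sum_{i,j}E_{e_i,e}\,c(g_{ij})\,E_{e,e_j}.$$
Hence $f(g)$ is an additive function of the entries $g_{ij}$. These entries are quadratic forms in the corresponding quaternion $x$, so they are linear in $xx^T$.

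*The case $n>4$.* The restriction of $f$ to a four-dimensional subspace is a frame function. The traceless symmetric matrices supported in any given subspace are generated, as a group, by the differences $xx^T-yy^T$ of unit vectors in that subspace. Indeed, for orthonormal $e_1,e_2$, the vectors $x=\cos\theta\,e_1+\sin\theta\,e_2$ and $y=\sin\theta\,e_1+\cos\theta\,e_2$ give $\cos2\theta\,(e_1e_1^T-e_2e_2^T)$.

The additive maps attached to different four-dimensional subspaces therefore agree on their common traceless matrices. Call their common value $L_0$, fix a unit vector $e$, and put
$$\ell(x,y)=L_0\big(\tfrac12(xy^T+yx^T)-\langle x,y\rangle ee^T\big).$$
This map is biadditive, because $x,x',y,e$ span at most four dimensions. Also $\ell(tx,y)=\ell(x,ty)$ for real $t$. So $L(xy^T)=\ell(x,y)$ defines an additive map on $\mathbb R^n\otimes_{\mathbb R}\mathbb R^n$, and $L(xx^T)=f(x)-f(e)$ for unit $x$. ∎

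## B Proof of Theorem 1

The map $F$ factors through the abelian group with generators $\{X\}$, $X\in\mathcal J_{sa}$, and relations $\{X+Y\}=\{X\}+\{Y\}$ for commuting pairs. On that group, $\{X\}\mapsto\{X/k\}$ is inverse to multiplication by $k$. We may therefore assume that $G$ is a $\mathbb Q$-vector space. Then $F(qX)=qF(X)$ for rational $q$.

Sections B.1–B.3 prove additivity on off-diagonal blocks, and Section B.4 deduces the theorem. Infinite sums below are always sums of operators. Only finite sums are taken in $G$.

### B.1 A bimodule attached to off-diagonal blocks

Call an orthogonal pair of isometries $(V,W)$ *admissible* if the sum of their ranges has infinite codimension. For $T\in\mathcal J_{sa}$ and an orthogonal pair $(Y,Z)$, put
$$b_T(Y,Z)=F(YTZ^*+ZTY^*)=b_T(Z,Y).$$

**Lemma 2.** *If $(V,W)$ is admissible and $u_1,\dots,u_N$ are unitaries with $\sum_iu_i=0$, then $\sum_ib_T(Vu_i,W)=0$.*

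**Proof.** After repeating the list, we may assume $N=m^2\geq4$.

Let $Y_0=W,Y_1,\dots,Y_N$ be any orthogonal family, and write $Y_z=\sum_jz_jY_j$ for unit $z\in\mathbb R^{N+1}$. As $z$ runs over an orthonormal basis, the operators $Y_zTY_z^*$ have pairwise zero products and sum to $\sum_jY_jTY_j^*$. So $f(z)=F(Y_zTY_z^*)$ is a frame function. For unit $x\perp e_0$, Lemma 1 gives
$$b_T(Y_x,W)=f\Big(\frac{x+e_0}{\sqrt2}\Big)-f\Big(\frac{x-e_0}{\sqrt2}\Big)=L(xe_0^T+e_0x^T).\tag{3}$$
The right side is additive in $x$.

By admissibility, there is an orthogonal family $W,V_1,\dots,V_N$ with $V=\frac1m\sum_iV_i$. Put $V_i'=V_i-\frac2mV$. Since $V_i^*V=\frac1mI$, the family $W,V_1',\dots,V_N'$ is again orthogonal. The hypothesis gives
$$Y:=\frac1m\sum_iV_iu_i=\frac1m\sum_iV_i'u_i.$$
Applying (3) to the families $(V_iu_i)_i$ and $(V_i'u_i)_i$, we obtain
$$\sum_ib_T(V_iu_i,W)=m\,b_T(Y,W)=\sum_ib_T(V_i'u_i,W).$$
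For fixed $i$, applying (3) to the family $(V_ju_i)_j$ gives
$$b_T(V_iu_i,W)-b_T(V_i'u_i,W)=\tfrac2m\,b_T(Vu_i,W).$$
Summing over $i$ proves the lemma. ∎

Every bounded operator is a finite sum of unitaries, in the real case too. Such sums form a ring. If $k$ is a skew-adjoint contraction, then $u=k+(I+k^2)^{1/2}$ is unitary and $2k=u-u^*$. So the ring contains all skew-adjoint operators. Writing $\mathcal H=\mathcal H_1\oplus\mathcal H_1$, it contains
$$\left(I+\begin{pmatrix}1&0\\0&-1\end{pmatrix}\right)\begin{pmatrix}0&a\\-a^*&0\end{pmatrix}=\begin{pmatrix}0&2a\\0&0\end{pmatrix},$$
and multiplication by the flip gives the other three blocks.

Fix an admissible pair $(V,W)$. Let $\mathcal M$ be the space of biadditive maps $\mathcal L\times\mathcal L\to G$. It is a bimodule over the ring $\mathcal L$ under $(x\mu y)(a,c)=\mu(ax,yc)$. Rational scalars act in the same way on both sides, but we do not assume this of real scalars. For $T\in\mathcal J_{sa}$, define $[T]\in\mathcal M$ by
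$$[T](a,c)=\sum_{i,j}b_T(Vu_i,Wv_j^*),\qquad a=\sum_iu_i,\quad c=\sum_jv_j,$$
where the $u_i,v_j$ are unitary. By Lemma 2, used in each variable, this does not depend on the decompositions.

**Lemma 3.** *Let $T,T'\in\mathcal J_{sa}$.*

*(a) $[T+T']=[T]+[T']$ if $T$ and $T'$ commute.*

*(b) $u[T]v=[uTv]$ if $u,v$ are unitary and $uTv$ is self-adjoint.*

*(c) $p[T]=[pT]=[T]p$ if $p$ is a projection commuting with $T$.*

*(d) $s[T]s^*=[sTs^*]$ if $s$ is an isometry.*

**Proof.** Part (a) holds because $YTZ^*+ZTY^*$ commutes with $YT'Z^*+ZT'Y^*$. Part (b) follows from the definition. Part (c) follows from (a) and (b), applied to the unitary $2p-I$.

For (d), split an eigenbasis of $T$ to obtain a projection $p$ of infinite rank and corank that commutes with $T$. Then $sp=up$ for some unitary $u$. By (c) and (b),
$$s[pT]s^*=u[pT]u^*=[spTs^*].$$
Add the same identity for $I-p$. ∎

### B.2 Commuting multipliers

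**Lemma 4.** *If a self-adjoint contraction $a$ commutes with $T\in\mathcal J_{sa}$, then $a[T]=[aT]$.*

**Proof.** For bounded self-adjoint $a$ commuting with $T$, put $\Delta(a,T)=a[T]-[aT]$. By Lemma 3, $\Delta$ is $\mathbb Q$-homogeneous in $T$, additive in $a$ on commuting families, and zero when $a$ is a projection. In particular, we may assume $0\le a\le I$.

Using the Borel functional calculus, set $a_0=a$ and $a_{k+1}=8a_k-\lfloor8a_k\rfloor$. Put
$$\hat a=\sum_ks_ka_ks_k^*,\qquad\hat a'=\sum_ks_ka_{k+1}s_k^*,\qquad\hat T=\sum_k2^{-k}s_kTs_k^*\in\mathcal J,$$
and let $Z=\Delta(\hat a,\hat T)$. The operator $8\hat a-\hat a'=\lfloor8\hat a\rfloor$ is a finite sum of spectral projections of $\hat a$. Hence $\Delta(\hat a',\hat T)=8Z$.

The isometry $\sigma=\sum_ks_{k+1}s_k^*$ is orthogonal to $s_0$, and
$$\hat a=s_0as_0^*+\sigma\hat a'\sigma^*,\qquad\hat T=s_0Ts_0^*+\tfrac12\sigma\hat T\sigma^*.$$
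Lemma 3(a),(d) therefore give
$$Z=s_0\Delta(a,T)s_0^*+4\,\sigma Z\sigma^*.$$
The bounded operator $w=\sum_k2^{-k}s_k$ satisfies $s_0^*w=I$ and $\sigma^*w=w/2$. Multiplying by $w^*$ on the left and by $w$ on the right yields $w^*Zw=\Delta(a,T)+w^*Zw$. ∎

### B.3 Telescoping across dyadic scales

Call $D\in\mathcal J$ *dyadic* if $D=\sum_{k\geq0}2^{-k}p_k$ for mutually orthogonal finite-rank projections $p_k$.

**Lemma 5.** *If $D$ is dyadic and $R,C\in\mathcal L$ satisfy $RDC=0$, then $R[D]C=0$.*

**Proof.** *A special case.* Suppose that $Rp_kC=0$ for every $k$. Let $q_k\le p_k$ be the projection onto the range of $p_kC$, and put $p=\sum_kp_k$ and $q=\sum_kq_k$. Both commute with $D$, and $pC=qC$ and $Rq=0$. By Lemma 3(c),
$$R[D]C=R[D]pC=R[D]qC=Rq[D]C=0.$$

*The tails.* In general, consider
$$N_k=\sum_{j>k}2^{-j}Rp_jC=-\sum_{j\le k}2^{-j}Rp_jC,\qquad N_{-1}=0.$$
The second expression shows that $\operatorname{rank}N_k\le d_k:=\sum_{j\le k}\operatorname{rank}p_j$. Choose mutually orthogonal projections $p_k'$ of rank $d_k$. The operator $D'=\sum_k2^{-k}p_k'$ has the same nonzero eigenvalues, with multiplicity, as $\sum_i2^{-i}s_iDs_i^*$. So $D'\in\mathcal J$. We construct bounded operators $R',C'$ with
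$$R'p_k'C'=2^kN_k\qquad(k\geq0).\tag{4}$$

Let $h_k=\sum_{j>k}2^{(k-j)/2}p_j$. Then $\sum_{k\ge0}h_k^2\le I$ and $2^kN_k=(Rh_k)(h_kC)$. Let $e_k$ be the projection onto $(\ker Rh_k)^\perp$, and $f_k$ the projection onto the closed range of $h_kC$. The contraction $g_k=e_kf_k$ satisfies $Rh_kg_kh_kC=2^kN_k$.

Since $Rh_k$ is injective on the range of $e_k$, the operator $e_kh_kC$ has the same rank as $N_k$. Its range is dense in that of $g_k$, so $\operatorname{rank}g_k\le d_k$. Choose a partial isometry $v_k$ from a subspace of the range of $p_k'$ onto the range of $g_k$, and set
$$R'^*=\sum_kv_k^*h_kR^*,\qquad C'=\sum_kv_k^*g_kh_kC.$$
The $v_k^*$ have orthogonal ranges and $\sum_kh_k^2\le I$, so both series converge strongly to bounded operators. These operators satisfy (4).

*Reduction to the special case.* With $p_{-1}'=0$, put
$$\tilde p_k=s_1p_ks_1^*+s_2p_k's_2^*+s_3p_{k-1}'s_3^*,$$
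$$\tilde R=Rs_1^*+R's_2^*-2R's_3^*,\qquad\tilde C=s_1C+s_2C'+s_3C'.$$
By (4), $\tilde R\tilde p_k\tilde C=Rp_kC+2^k(N_k-N_{k-1})=0$ for every $k$. The dyadic operator built from the $\tilde p_k$ is $\tilde D=s_1Ds_1^*+s_2D's_2^*+\frac12s_3D's_3^*$. The special case and Lemma 3(a),(d) give
$$0=\tilde R[\tilde D]\tilde C=R[D]C+R'[D']C'-2R'[\tfrac12D']C'=R[D]C.\qquad∎$$

### B.4 End of the proof

**Off-diagonal blocks.** Let $X,Y\in\mathcal J_{sa}$, and put
$$T=s_1Xs_1^*+s_2Ys_2^*-s_3(X+Y)s_3^*,\qquad c=s_1+s_2+s_3.$$
Then $c^*Tc=0$ and $c^*[T]c=[X]+[Y]-[X+Y]$. After rational scaling, assume $\|T\|\le1$.

Let $p_k$ be the spectral projection of $|T|$ for $(2^{-k-1},2^{-k}]$, and let $D=\sum_k2^{-k}p_k$. Then $D$ is a bounded function of $T$ times $T$, so it lies in $\mathcal J$. Also $T=aD$ for a self-adjoint contraction $a$ commuting with $D$. Lemmas 4 and 5 give $c^*[T]c=(c^*a)[D]c=0$.

Thus $X\mapsto[X]$ is additive. Evaluating at $(I,I)$ shows that $X\mapsto F(VXW^*+WXV^*)$ is additive for every admissible pair. Applying this to the pair $(V\pm W)/\sqrt2$, we find that
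$$X\mapsto F(VXV^*)-F(WXW^*)\quad\text{is additive for every admissible }(V,W).\tag{5}$$

**Diagonal blocks.** Fix an admissible pair $(V,W)$, and let
$$\delta(X,Y)=F(VXV^*)+F(VYV^*)-F(V(X+Y)V^*).$$
This function is $\mathbb Q$-homogeneous in the pair $(X,Y)$, and it is additive over pairs supported on orthogonal subspaces. For any isometry $s$, applying (5) to $(V,W)$ and to $(Vs,W)$ gives $\delta(sXs^*,sYs^*)=\delta(X,Y)$.

For a finite word $\alpha=\alpha_1\cdots\alpha_l$ in $\{1,2\}$, possibly empty, let $t_\alpha=s_{\alpha_1}\cdots s_{\alpha_l}s_0$. These isometries form an orthogonal family. There are $2^l$ words of length $l$, so by (1) the linear map
$$\Theta X=\sum_\alpha2^{-|\alpha|}\,t_\alpha Xt_\alpha^*$$
preserves $\mathcal J_{sa}$. It satisfies $\Theta X=s_0Xs_0^*+\frac12s_1(\Theta X)s_1^*+\frac12s_2(\Theta X)s_2^*$. Hence
$$\delta(\Theta X,\Theta Y)=\delta(X,Y)+\delta(\Theta X,\Theta Y),$$
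and $\delta=0$. Here $V$ can be any isometry whose range has infinite codimension. Therefore
$$F\text{ is additive on }\{X\in\mathcal J_{sa}:Xe=0\}\text{ for every projection }e\text{ of infinite rank.}\tag{6}$$

**Arbitrary operators.** Let $X,Y\in\mathcal J_{sa}$. By splitting eigenbases, write each of $X$, $Y$ and $X+Y$ as a sum of two commuting elements of $\mathcal J_{sa}$ with infinite-dimensional kernels. Call the six summands $Z_1,\dots,Z_6$.

There are mutually orthogonal infinite-rank projections $e_1,e_2,e_3,f_1,\dots,f_6$ with $Z_jf_j=0$. To obtain them, cycle through the nine required subspaces, each time choosing a unit vector orthogonal to all the earlier ones.

Let $\kappa_i(Z)=(I-e_i)Z(I-e_i)$, and let $\kappa_S=\prod_{i\in S}\kappa_i$ for nonempty $S\subset\{1,2,3\}$. Write $Z$ in blocks with respect to $e_1,e_2,e_3$ and $I-e_1-e_2-e_3$. Each block is either fixed or annihilated by each $\kappa_i$, and it is fixed by at least one of them. So $\prod_i(1-\kappa_i)=0$, that is,
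$$Z=\sum_S(-1)^{|S|+1}\kappa_S(Z).$$
By (6), the map $F_0(Z)=\sum_S(-1)^{|S|+1}F(\kappa_S(Z))$ is additive on $\mathcal J_{sa}$. All the operators $\kappa_S(Z_j)$ annihilate $f_j$, so (6) also gives $F_0(Z_j)=F(Z_j)$. It follows that $F$ and $F_0$ agree at $X$, $Y$ and $X+Y$. Hence $F(X+Y)=F(X)+F(Y)$. ∎

## C Proofs for Section 4

**Proof of Theorem 2.** The map $F=\Phi\circ\exp$ on $\mathcal H_{\mathbb R}$ is additive on commuting pairs. In particular, it is additive on scalars and $F(X+\gamma I)=F(X)+F(\gamma I)$. By Theorem 1 it is additive on the Hilbert-Schmidt part, hence on all of $\mathcal H_{\mathbb R}$. This is the second assertion. For the first, take $\Phi$ to be the identity map into the abelian group $(\Sigma(\mathcal H),*)$. ∎

**Proof of Corollary 1.** Setting $A=D=I$ in (2) shows that $M$ is commutative. Setting $C=D=I$ gives $M(A,B)^{1/2}=M(A^{1/2},B^{1/2})$. So $A*B=M(A,B)^2$ is a commutative extended product, and
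$$(A*B)*C=M(M(A,B),M(C,I))^4.$$
By (2), the right side is symmetric in $B$ and $C$. Together with commutativity, this makes $*$ associative, and Theorem 2 applies. ∎

**Proof of Corollary 2.** By [11], a group is abelian if it carries a subadditive function $\ell\geq0$ that vanishes only at the identity and satisfies $\ell(g^k)=|k|\ell(g)$ for $k\in\mathbb Z$. The function $\ell(A)=d(I,A)$ has these properties, so $*=\odot$ by Theorem 2. Left invariance then gives $d(A,B)=d(I,\exp(\log B-\log A))$. ∎

**Proof of Theorem 3.** The map $X\mapsto\varphi(X)$ is a unitarily equivariant bijection of the self-adjoint matrices. By simultaneous diagonalization, it is additive on commuting pairs. This proves the first assertion.

The equality $\odot_\varphi=\odot_\psi$ says that $\chi=\varphi\circ\psi^{-1}$ acts additively on matrices, which is true if $\chi$ is linear. Conversely, suppose an additive function $\chi$ acts additively on matrices. For $x,y\neq0$, take
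$$X=\begin{pmatrix}x&0\\0&-x\end{pmatrix},\qquad Y=\begin{pmatrix}0&y\\y&0\end{pmatrix},$$
padded with zeros, and let $r=\sqrt{x^2+y^2}$. Then $\chi(X+Y)=\frac{\chi(r)}r(X+Y)$. Comparing with $\chi(X)+\chi(Y)$ gives $\chi(x)/x=\chi(y)/y$, so $\chi$ is linear.

Finally, permutations of a Hamel basis give $2^{\mathfrak c}$ additive bijections, and each has only $\mathfrak c$ constant multiples. ∎

**Proof of Theorem 4.** Let $G=(\Sigma(\mathcal H),*)$, written additively, and let $F=\exp$. Then $G$ is a $\mathbb Q$-vector space on which $O(n)$ acts by automorphisms. The map $F$ is an equivariant bijection that is additive on commuting pairs. Let $S_0$ be the space of traceless symmetric matrices, and write $X^0$ for the traceless part of $X$.

For each $t\in\mathbb R$, Lemma 1 gives an additive map $L_t:S_0\to G$ with $L_t(P-Q)=F(tP)-F(tQ)$ for rank-one projections $P,Q$. These differences generate $S_0$. So $L_t$ is unique, and hence equivariant and additive in $t$. We obtain an equivariant $\mathbb Q$-linear map $\Lambda:\mathbb R\otimes_{\mathbb Q}S_0\to G$.

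Averaging $Q$ over an orthonormal basis gives $F(tP)=\Lambda(t\otimes P^0)+F(tI/n)$. For a spectral decomposition $X=\sum_i\lambda_iP_i$ into rank-one projections, it follows that
$$F(X)=\Lambda\Big(\sum_i\lambda_i\otimes P_i^0\Big)+F\Big(\frac{\operatorname{tr}X}nI\Big).\tag{7}$$

We claim that the $\mathbb Q$-span of the action of $O(n)$ on $S_0$ is all of $\mathrm{End}_{\mathbb R}(S_0)$. Averaging over diagonal sign matrices with weight $\epsilon_1\epsilon_2$ gives the orthogonal projection $\Pi$ onto the line through $e_1e_2^T+e_2e_1^T$. A rotation $R_\theta$ in the first two coordinates gives $\Pi R_\theta\Pi=\cos2\theta\,\Pi$. So the span contains $t\,g\Pi h$ for all real $t$ and all $g,h\in O(n)$. Since the orbit of $e_1e_2^T+e_2e_1^T$ spans $S_0$, the claim follows.

Write $\mathbb R\otimes_{\mathbb Q}S_0=(\mathbb R\otimes_{\mathbb Q}\mathbb R)\otimes_{\mathbb R}S_0$. The kernel of $\Lambda$ is stable under $\mathrm{End}_{\mathbb R}(S_0)$, so it equals $N\otimes_{\mathbb R}S_0$ for a real subspace $N$. Thus the image of $\Lambda$ is $E\otimes_{\mathbb R}S_0$, where $E=(\mathbb R\otimes_{\mathbb Q}\mathbb R)/N$. This image has no nonzero invariant vector, so (7) gives
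$$G=(E\otimes_{\mathbb R}S_0)\oplus F(\mathbb RI).$$

Let $\varphi(t)\in E$ be the class of $t\otimes1$. Since $F$ is bijective, the map $X\mapsto\sum_i\varphi(\lambda_i)\otimes P_i^0$ is a bijection from $S_0$ onto $E\otimes_{\mathbb R}S_0$. In a basis of $E$, the components of each value of this map are commuting matrices. Bijectivity therefore forces $\dim E=1$.

Identify $E$ with $\mathbb R$. Then $\varphi$ is an additive function, $\operatorname{tr}\varphi(X)=\varphi(\operatorname{tr}X)$, and the bijection above is $X\mapsto\varphi(X)$ on $S_0$. Considering eigenvalues shows that $\varphi$ is bijective on $\mathbb R$.

Finally, suppose $e^Z=e^X*e^Y$. By (7), $\varphi(Z)^0=\varphi(X)^0+\varphi(Y)^0$ and $\operatorname{tr}Z=\operatorname{tr}X+\operatorname{tr}Y$. Hence $\varphi(Z)=\varphi(X)+\varphi(Y)$, which means that $*=\odot_\varphi$. ∎
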